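\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\gap}{gap}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pref}{p_{\mathrm{ref}}}

\title[Success Amplification in GRPO]{Success Amplification in GRPO:\\
A Short Proof by Balancing Successes and Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\citet{mroueh2025} showed that, under a binary reward, the exact iterates of
unclipped Group Relative Policy Optimization (GRPO) have a closed form, that
their probability of success (PoS) follows a scalar recursion, and that the
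fixed points of this recursion lie above the reference PoS. We give a short,
self-contained proof. We rescale the reference policy so that a success and a
failure earn the same reward net of the KL penalty. This condition is one
linear equation in the log-odds. It certifies that the rescaled policy is
optimal, and it is itself the PoS recursion. The same lines cover the
reference, mirror and two-KL penalties, with or without variance normalization.
In the two-KL case they show that the R\'enyi correction of the original
analysis is zero, so that amplification needs no additional hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning with verifiable rewards trains a language model on its
own samples, each marked right or wrong by a checker. GRPO \citep{shao2024} is a
standard method for this task. It standardizes the reward using the statistics
of the previous policy, and it charges a Kullback--Leibler (KL) penalty for
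moving away from a reference model. Mirror variants charge for moving away from
the previous policy instead, and Dr.~GRPO \citep{liu2025} centers the reward
without rescaling it.

\citet{mroueh2025} analyzed these updates when clipping is dropped and each
maximization runs over all policies. The main result is a chain of three
statements, Theorems~1--3 of that paper: a formula for the optimal policy, a
recursion for its PoS, and amplification at every fixed point. (Our numbering
and comparisons refer to the arXiv text.) The last statement follows quickly
from the recursion, so the work lies in reaching the recursion. The original
proof invokes first-order optimality conditions on the space of policies,
evaluates a partition function, sums over the successes, and simplifies the
resulting quotient. When both penalties are present it also uses a lemma on
geometric means of policies and a lemma on R\'enyi divergences, and it derives
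amplification from an assumed inequality between two such divergences.

We know of two other routes to a single update. The shorter one writes the
objective as a constant minus the divergence to a Gibbs policy
\citep{korbak2022,rafailov2023,dymetman2026a}. One then computes the partition
function and the PoS of that policy and passes to log-odds, as
\citet{dymetman2026b} does for binary rewards. The second route splits the
divergence by the chain rule, minimizes its two conditional parts, and solves
the remaining Bernoulli problem \citep[Appendix~D]{wang2026}; see also
\citet{vojnovic2025} for GRPO with two outputs.

Our proof takes its candidate policies from the second route and its optimality
certificate from the first, and then needs the remaining computations of
neither. The ingredients are known. Constancy of the regularized reward at an
optimum is the one-step form of the consistency condition of
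\citet{nachum2017}. Removing a normalizing constant by comparing two outputs is
the device behind DPO \citep{rafailov2023}. That log-ratios within an
exponential family are affine is the starting point of \citet{dymetman2026a},
and closed forms for iterated KL updates appear, for example, in
\citet{vieillard2020} and \citet{huang2026}. What we add is the following.

\begin{enumerate}
\item \textbf{The Recursion as a Balance Equation (Sec.~\ref{sec:dyn}).}
We obtain the PoS recursion first, as the equation that makes a two-valued
function constant. The policy formula is the exponential of the same equation.
The optimization uses only the inequality $\log u\le u-1$.

\item \textbf{One Induction for All Variants
(Secs.~\ref{sec:mirror} and~\ref{sec:dr}).}
The argument is the same for every mixture of the two penalties and for both
normalizations. It removes the two lemmas and the extra hypothesis of the
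two-KL analysis.
\end{enumerate}

The proofs are in the appendices and use no result from the papers cited above.

\section{GRPO with Verifiable Rewards and Rescaled Policies}\label{sec:setup}

Fix a prompt and omit it from the notation; Appendix~\ref{app:prompts} restores
the average over prompts. A reward $r:\mathcal O\to\{0,1\}$ divides the outputs
into successes $S=\{r=1\}$ and failures $F=\{r=0\}$. A policy $\pi$ is a
probability distribution on $\mathcal O$, and its PoS is $\pi(S)$. The
reference policy $\piref$ has PoS $\pref$. We write
\[
\logit p=\log\frac{p}{1-p},\qquad \sigma=\logit^{-1},\qquad
\KL(\pi\|\nu)=\E_\pi\log\frac{\pi}{\nu},
\]
with $\KL(\pi\|\nu)=+\infty$ unless $\pi\ll\nu$. The reader may take
$\mathcal O$ to be countable. On a general measurable space, ratios and products
of policies stand for those of their densities with respect to $\piref$, and
the proofs are unchanged.

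\subsection{GRPO Iterations}
Let $\beta>0$, let $\alpha\in[0,1]$, and let $\Omega:[0,1]\to(0,\infty)$ be
continuous. Stabilized GRPO corresponds to
\[
\Omega(p)=\Omega_\varepsilon(p)=\big(p(1-p)+\varepsilon\big)^{-1/2},
\qquad\varepsilon>0,
\]
and Dr.~GRPO to $\Omega=1$. As in \citet{mroueh2025}, training starts from
$\pi_0=\piref$. Given $\pi_{n-1}$ with PoS $p_{n-1}$, the advantage is
\[
A_{n-1}=\Omega(p_{n-1})\,(r-p_{n-1}).
\]
It equals $\omega^+(p_{n-1})$ on $S$ and $-\omega^-(p_{n-1})$ on $F$, where
$\omega^+(p)=(1-p)\Omega(p)$ and $\omega^-(p)=p\,\Omega(p)$. The next policy
$\pi_n$ maximizes
\begin{equation}\label{eq:J}
J_n(\pi)=\E_\pi A_{n-1}
-\beta\Big(\alpha\,\KL(\pi\|\piref)+(1-\alpha)\,\KL(\pi\|\pi_{n-1})\Big)
\end{equation}
over all policies. Here and below, a term with coefficient zero is omitted. The
choice $\alpha=1$ is GRPO with a reference penalty, $\alpha=0$ is Mirror GRPO,
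and $0<\alpha<1$ is the two-KL variant.

\subsection{Rescaling the Reference}
Suppose $0<\pref<1$. For $p\in(0,1)$, define
\begin{equation}\label{eq:nu}
\nu_p=p\,\piref(\cdot\mid S)+(1-p)\,\piref(\cdot\mid F).
\end{equation}
By construction $\nu_p$ is a policy, its PoS is $p$, and it has the same null
sets as $\piref=\nu_{\pref}$.

\section{GRPO Dynamics: The Recursion as a Balance Equation}\label{sec:dyn}

Under $\nu_p$, a success earns $\Omega(p_{n-1})$ more advantage than a failure.
When $\alpha=1$ it also pays $\beta(\logit p-\logit\pref)$ more in the pointwise
penalty $\beta\log(\nu_p/\piref)$. The update selects the $p$ at which these two
amounts agree.

\begin{theorem}[PoS and Policy Recursions]\label{thm:rec}
For every $n\ge1$, the objective $J_n$ has a unique maximizer $\pi_n$.
\begin{enumerate}
\item If $0<\pref<1$, then $0<p_n<1$, $\pi_n=\nu_{p_n}$, and
\begin{equation}\label{eq:rec}
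\logit p_n=\alpha\logit\pref+(1-\alpha)\logit p_{n-1}
+\frac{\Omega(p_{n-1})}{\beta}.
\end{equation}
If $\pref\in\{0,1\}$, then $\pi_n=\piref$.

\item In both cases, for a constant $Z_{n-1}>0$,
\begin{equation}\label{eq:policy}
\pi_n=\frac{1}{Z_{n-1}}\,\piref^{\alpha}\,\pi_{n-1}^{1-\alpha}\,
e^{A_{n-1}/\beta}.
\end{equation}
For $\alpha=1$ and for $\alpha=0$ this constant is
\begin{equation}\label{eq:Z}
Z_{n-1}=a\,e^{\omega^+(p_{n-1})/\beta}+(1-a)\,e^{-\omega^-(p_{n-1})/\beta},
\end{equation}
with $a=\pref$ and $a=p_{n-1}$ respectively.
\end{enumerate}
\end{theorem}

For $0<\pref<1$, equation \eqref{eq:rec} reads $p_n=h(p_{n-1})$, where
\[
h(p)=\sigma\Big(\alpha\logit\pref+(1-\alpha)\logit p+\Omega(p)/\beta\Big).
\]
If $\alpha<1$, this map extends continuously to $[0,1]$ with $h(0)=0$ and
$h(1)=1$. If $\alpha=1$, it is already defined on $[0,1]$ and takes its values
in $(0,1)$. For $\alpha=1$ and $\Omega=\Omega_\varepsilon$ it is
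\[
h(p)=\left(1+\frac{1-\pref}{\pref}
\exp\Big(-\frac{1}{\beta\sqrt{p(1-p)+\varepsilon}}\Big)\right)^{-1},
\]
and this expression also gives the correct value $p_n=1$ when $\pref=1$. Thus
Theorem~\ref{thm:rec} contains Theorems~1 and~2 of \citet{mroueh2025}.

\subsection{Fixed Points and Success Amplification}

\begin{theorem}[Success Amplification]\label{thm:amp}
Let $0<\pref<1$.
\begin{enumerate}
\item For every $\alpha\in[0,1]$ and every $n\ge1$, we have $p_n>\pref$.
\item If $\alpha>0$, then $h$ has a fixed point in $(0,1)$, and every such
fixed point satisfies $p^*>\pref$. If $\alpha=1$, there are no other fixed
points in $[0,1]$.
\item If $h$ is differentiable at a fixed point $p^*\in(0,1)$ and
$|h'(p^*)|<1$, then every orbit of $h$ that starts close enough to $p^*$
converges to $p^*$.
\end{enumerate}
\end{theorem}

For $\alpha=1$, item~2 gives Theorem~3 of \citet{mroueh2025} together with the
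existence of a fixed point, and item~3 gives that paper's local convergence
theorem. Item~1 for $\alpha=1$ is implicit there and is stated by
\citet{elmansouri2025}.

\begin{remark}[Convergence Needs a Hypothesis]\label{rem:osc}
The sequence $(p_n)$ need not converge. \citet{mroueh2025} observed this
numerically for $\alpha=1$, $\beta=5$, $\pref=10^{-3}$ and
$\varepsilon=10^{-5}$. Appendix~\ref{app:osc} proves it for these values.
\end{remark}

\section{Mirror GRPO and Two KL Regularizers}\label{sec:mirror}

Setting $\alpha=0$ in Theorem~\ref{thm:rec} gives the policy and PoS recursions
of Mirror GRPO, which form Theorem~4 of \citet{mroueh2025}. The next statement
recovers Theorem~5 of that paper.

\begin{theorem}[Mirror GRPO]\label{thm:mirror}
Let $\alpha=0$. Then $h(p)>p$ on $(0,1)$, so the fixed points of $h$ are exactly
$0$ and $1$. If $0<\pref<1$, then $p_n$ increases strictly to $1$. If
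$\pref\in\{0,1\}$, then $p_n=\pref$ for all $n$.
\end{theorem}

For $0<\alpha<1$ and $0<\pref<1$, the recursion in \citet{mroueh2025} is
\eqref{eq:rec} with the additional term
\[
\Delta_R=(1-\alpha)\Big[
D_\alpha\big(\piref(\cdot\mid F)\,\|\,\pi_{n-1}(\cdot\mid F)\big)
-D_\alpha\big(\piref(\cdot\mid S)\,\|\,\pi_{n-1}(\cdot\mid S)\big)\Big],
\]
where $D_\alpha$ is the R\'enyi divergence. Amplification is obtained there by
assuming $\Delta_R\ge0$. By Theorem~\ref{thm:rec}, the policy
$\pi_{n-1}=\nu_{p_{n-1}}$ has the same conditional laws on $S$ and on $F$ as
$\piref$. Both divergences therefore vanish, and
\[
\Delta_R=0\qquad\text{at every iteration.}
\]
The correction can matter only for an initialization other than
$\pi_0=\piref$, which is a standing assumption of both papers.

\section{Dr.~GRPO: Mean-Only Normalization}\label{sec:dr}

When $\Omega=1$ and $0<\pref<1$, the recursion \eqref{eq:rec} is affine in the
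log-odds, and for $n\ge1$
\[
\logit p_n-\logit\pref=\frac{1+(1-\alpha)+\dots+(1-\alpha)^{n-1}}{\beta}.
\]
This gain equals $1/\beta$ for $\alpha=1$ and $n/\beta$ for $\alpha=0$, in
agreement with \citet{mroueh2025}. For $0<\alpha<1$ it increases strictly to
$1/(\alpha\beta)$, so the two-KL version of Dr.~GRPO improves at every step.

\section{Discussion and Conclusion}

Table~\ref{tab:routes} lists the steps by which each proof reaches the PoS
recursion. With a single penalty the Gibbs route is already short, and our
saving over it is modest. We index the candidates by their PoS, so there is no
normalizing constant to find and no success probability to compute afterwards.
The constant \eqref{eq:Z} is evaluated at the end only because it is part of the
statement. With two penalties the saving is larger: the geometric mean lemma and
the R\'enyi computation disappear, and the conclusion becomes unconditional.

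\begin{table}[ht]
\small
\begin{tabularx}{\linewidth}{lXX}
\toprule
Route & Optimality & Further steps to the recursion\\
\midrule
\citet{mroueh2025} & concavity and first-order conditions over policies
& partition function, sum over $S$, simplification\\
Gibbs policy & $\KL\ge0$
& partition function, sum over $S$, passage to log-odds\\
Bernoulli reduction & chain rule, $\KL\ge0$ on $S$ and on $F$
& maximization of a scalar concave function\\
Balance equation & $\KL\ge0$
& none: the recursion defines the candidate\\
\bottomrule
\end{tabularx}
\caption{Proofs of the PoS recursion for a single KL penalty.}
\label{tab:routes}
\end{table}

The one inequality we keep is itself a special case of the result. For $r=0$
and $n=1$, the policy formula says that $\piref$ is the only minimizer of
$\KL(\cdot\|\piref)$, which is Gibbs' inequality with its equality case.
Finally, like the theorems we reprove, our statements concern exact
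maximization with population statistics. They do not address clipping, finite
groups or gradient steps in a parametric model.

\appendix

\section{GRPO Dynamics: Proofs of Sections~\ref{sec:dyn}
and~\ref{sec:mirror}}\label{app:proofs}

We use Gibbs' inequality: $\KL(\pi\|\nu)>0$ unless $\pi=\nu$. Indeed, if
$\pi\ll\nu$ and $x=\pi/\nu$, then $\KL(\pi\|\nu)=\E_\nu[x\log x-x+1]$. The
integrand equals $1$ at $x=0$ and vanishes at $x=1$. It is positive elsewhere,
by $\log u<u-1$ at $u=1/x\ne1$.

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Let $0<\pref<1$, and assume inductively that $\pi_{n-1}=\nu_{p_{n-1}}$, which
holds for $n=1$. For $p\in(0,1)$, consider the net reward
\[
G_p=\frac{A_{n-1}}{\beta}-\alpha\log\frac{\nu_p}{\piref}
-(1-\alpha)\log\frac{\nu_p}{\pi_{n-1}}.
\]
A ratio $\nu_p/\nu_{p'}$ equals $p/p'$ on $S$ and $(1-p)/(1-p')$ on $F$. Hence
$G_p$ takes one value on $S$ and one on $F$, and the first minus the second is
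\[
\gap G_p=\frac{\Omega(p_{n-1})}{\beta}-\alpha(\logit p-\logit\pref)
-(1-\alpha)(\logit p-\logit p_{n-1}).
\]
Choose $p$ so that $\logit p$ is the right side of \eqref{eq:rec}. Then the gap
vanishes, and $G_p$ is a constant $c$. Inserting $\nu_p$ into the two logarithms
of \eqref{eq:J} gives, for every policy $\pi$,
\[
J_n(\pi)/\beta=\E_\pi G_p-\KL(\pi\|\nu_p)=c-\KL(\pi\|\nu_p).
\]
(The inserted log-ratios are bounded, so this also holds when the divergences
are infinite.) By Gibbs' inequality the unique maximizer is $\nu_p$, whose PoS
is $p$. This proves \eqref{eq:rec} and completes the induction. Exponentiating
$G_p=c$ gives \eqref{eq:policy} with $Z_{n-1}=e^c$.

If $\pref\in\{0,1\}$ and $\pi_{n-1}=\piref$, then $A_{n-1}=0$ almost surely
under $\piref$. Thus $J_n(\pi)=-\beta\KL(\pi\|\piref)$, so $\pi_n=\piref$ and
\eqref{eq:policy} holds with $Z_{n-1}=1$.

In both cases, for $\alpha\in\{0,1\}$, equation \eqref{eq:Z} says that
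\eqref{eq:policy} has total mass one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
Let $t(p)=\logit p-\logit\pref$, which has the sign of $p-\pref$. For
$p\in(0,1)$ the definition of $h$ reads
\begin{equation}\label{eq:t}
t(h(p))=(1-\alpha)\,t(p)+\Omega(p)/\beta.
\end{equation}

(1) We have $t(p_0)=0$, and by \eqref{eq:t}, $t(p)\ge0$ implies $t(h(p))>0$.

(2) By \eqref{eq:t}, a point $p\in(0,1)$ is fixed exactly when
$\alpha\beta\,t(p)=\Omega(p)$. This forces $t(p)>0$. On $[\pref,1)$ the left
side runs continuously from $0$ to $+\infty$, while the right side is
continuous, positive and bounded, so a solution exists. For $\alpha=1$ the
endpoints are not fixed, since $h$ takes its values in $(0,1)$.

(3) Take $k$ with $|h'(p^*)|<k<1$. By the definition of the derivative,
$|h(p)-p^*|\le k|p-p^*|$ on some interval centered at $p^*$. An orbit that
starts in this interval stays in it and converges geometrically.
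\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mirror}]
For $\alpha=0$, each application of $h$ on $(0,1)$ raises the log-odds by at
least $\min_{[0,1]}\Omega/\beta>0$. Hence $h(p)>p$ there, and
$\logit p_n\to+\infty$ when $0<\pref<1$. The case $\pref\in\{0,1\}$ is part of
Theorem~\ref{thm:rec}.
\end{proof}

\section{Averaging over Prompts}\label{app:prompts}

The objective in \citet{mroueh2025} is the average of \eqref{eq:J} over prompts
$q\sim\rho_{\mathcal Q}$. We check that it has the same maximizers. The policy
of Theorem~\ref{thm:rec} is measurable in $q$, by \eqref{eq:nu} and
\eqref{eq:rec}.

Its value is also bounded in $q$. Let $M=\max_{[0,1]}\Omega$, so that
$|A_{n-1}|\le M$. If $0<\pref<1$, the two values of $\log(\piref/\pi_{n-1})$ lie
on either side of zero and differ by $t(p_{n-1})$, which is at most
$(n-1)M/\beta$ by \eqref{eq:t}. Hence
$\KL(\piref\|\pi_{n-1})\le(n-1)M/\beta$. This divergence is zero if
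$\pref\in\{0,1\}$. For every prompt, therefore,
\[
-nM\le J_n(\piref)\le J_n(\pi_n)\le M.
\]
Any other policy falls short of the finite average of $J_n(\pi_n)$ by
$\beta\,\E_q\KL\big(\pi(\cdot|q)\|\pi_n(\cdot|q)\big)$. It is thus optimal
exactly when it agrees with $\pi_n$ for almost every $q$.

\section{A Nonconvergent Orbit: Proof of Remark~\ref{rem:osc}}\label{app:osc}

For the stated parameters, $h(p)=w(p)/(w(p)+999)$ with
$w(p)=e^{\Omega_\varepsilon(p)/5}$. Let $I=[0.001,0.003]$ and $I'=[0.036,0.5]$.
Since $\Omega_\varepsilon$ decreases on $[0,1/2]$, it can be bounded on these
intervals by its values at the endpoints.

On $I$ we have $3.65\le\Omega_\varepsilon/5\le6.3$. Hence $38\le w\le999$, and
$h(I)\subset[38/1037,\,1/2]\subset I'$. On $I'$ we have
$0<\Omega_\varepsilon/5\le1.08<\log3$. Hence $1\le w\le3$, and
$h(I')\subset[1/1000,\,3/1002]\subset I$. Since $p_0\in I$, the orbit alternates
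between two disjoint closed intervals and has no limit. \qed

\end{document}
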